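# Dichotomies for Election Control by Issue Significance under Stochastic Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker can sway an election by changing how much weight voters give to each issue. For stochastic voters, Estornell et al. (2020) showed that the best attack is easy to find when voting probabilities are linear, and NP-hard to find for certain sigmoids. We locate the boundary between these cases.

For two opposed candidates, binary issues and an unconstrained attacker, we classify every upper semicontinuous response rule. If the rule is concave or lies below its chord, and can be evaluated efficiently, control is tractable. For every other rule, control is NP-hard, and it has no efficient approximation scheme unless FPT = W[1].

For any fixed number of candidates, binary issues and interval constraints, we show that control is NP-hard for every Lipschitz rule that is not concave. In both settings, unless P = NP, the only tractable rules that treat the candidates symmetrically are the linear ones. In contrast, with three candidates, binary issues and an unconstrained attacker, we construct a symmetric nonlinear rule that is tractable.

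## 1 INTRODUCTION

The outcome of an election depends on what voters believe, and also on which of their beliefs they consider important. A party that steers public attention can therefore move votes without changing any opinions. Estornell, Das, Elkind and Vorobeychik (2020) formalized this attack in the spatial model of voting: voters compare candidates by a weighted distance in issue space, and the attacker chooses the weights.

When voting is stochastic, a *response rule* turns these distances into voting probabilities. Estornell et al. give a polynomial-time attack for linear rules. They also prove NP-hardness for sigmoidal rules. That proof uses three-valued issues and is carried out for a logistic function whose sharpness grows with the instance, with a remark that smaller sharpness can be treated similarly. These results leave open how far the linear case extends, and whether a given fixed rule resists manipulation.

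We answer this question in two settings. The first has two candidates who are opposed on every issue, and an unconstrained attacker. With binary issues, two classes of efficiently computable rules are tractable: concave rules, and rules that lie below the chord joining their endpoints. We prove that **every other upper semicontinuous rule makes control NP-hard**, and also W[1]-hard when parameterized by the accuracy. The rule need not be smooth, monotone, continuous or even computable. The classification extends to any set of rational positions that contains the two extremes, and to electorates that mix finitely many rules.

The second setting has any fixed number of candidates, binary issues, and an attacker bound by interval constraints. For Lipschitz rules, concavity is then the exact boundary.

Call a rule *neutral* if it treats the candidates symmetrically. In both settings it follows that, unless P = NP, the linear case of Estornell et al. extends to no other neutral rule in the class considered. Finally, we show that this conclusion fails for three candidates and an unconstrained attacker.

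**Related Work.** The complexity of election control was first studied by Bartholdi et al. (1992). Within the spatial model, Lu et al. (2019) let the attacker select issues, and Wu et al. (2022) let the attacker change voters' perceptions. The closest results to ours are Theorems 13 and 14 of Estornell et al. (2020), described above.

Our two-candidate problem is a case of the mixture selection problem of Cheng et al. (2015). They give an approximation scheme for Lipschitz, noise-stable objectives, and rule out a fully polynomial scheme for particular objectives; see also de Klerk et al. (2008). Udell and Boyd (2013) show that maximizing a sum of sigmoids under linear constraints is NP-hard. Chen et al. (2019) prove hardness for a broad class of concave penalties combined with a loss function. Thapper and Živný (2016) classify sums of fixed cost functions over finite domains. None of these results classifies response rules. The difficulty in our first setting is that there are no side constraints, so every gadget must be built from nonnegative sums of the given rule.

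We use several established devices. Touching a function with a parabola goes back at least to Bajšanski and Bojanić (1964). Sup-convolution and doubling of variables are standard in the theory of viscosity solutions (Crandall et al., 1992). Hadamard encodings are common in gap reductions, including parameterized ones (Lin, 2021).

## 2 MODEL

There are $m$ candidates $\mathbf c_1,\dots,\mathbf c_m$, $n$ voters $\mathbf v_1,\dots,\mathbf v_n$, and $\ell$ issues. The attacker supports $\mathbf c_1$ and chooses weights $\mathbf w\ge 0$ with $\sum_i w_i=1$. The *margin* of $\mathbf c_1$ over a rival $\mathbf c$ for voter $j$ is
$$\sum_{i=1}^{\ell} w_i\big(|c_i-v_{j,i}|^p-|c_{1,i}-v_{j,i}|^p\big).$$
A response rule maps a voter's margins to the probability of voting for $\mathbf c_1$. Rules are fixed and are not part of the input. As in the source paper, "linear" allows a constant term.

Let $F(\mathbf w)$ be the expected fraction of voters who vote for $\mathbf c_1$. A feasible $\mathbf w$ is *$\epsilon$-optimal* if $F(\mathbf w)$ is within $\epsilon$ of the maximum. Control is *tractable* if an $\epsilon$-optimal vector can be found in time polynomial in the input size and $\log(1/\epsilon)$. Hardness refers to this search problem, under Turing reductions.

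An *unconstrained* attacker may choose any weight vector. Under an *interval constraint*, the input specifies intervals $I_i$ and requires $w_i\in I_i$. Estornell et al. also consider a norm budget on the change in weights. The unconstrained attacker is a special case of both constraints.

**Two candidates.** We take $\mathbf c_1=(1,\dots,1)$ and $\mathbf c_2=(0,\dots,0)$. Voters take positions in a fixed set $\Omega$ of rationals with $\{0,1\}\subseteq\Omega\subseteq[0,1]$. For $p\in\{1,2\}$, and for every $p$ when $\Omega=\{0,1\}$, the margin equals $2\langle\mathbf w,\mathbf v_j\rangle-1$. We therefore write a rule as a function $g:[0,1]\to[0,1]$ of the *agreement* $\langle\mathbf w,\mathbf v_j\rangle$.

Each voter has a rule $g_j$ from a fixed finite family $\mathcal G$, so
$$F(\mathbf w)=\frac1n\sum_{j=1}^n g_j(\langle\mathbf w,\mathbf v_j\rangle).$$
We assume that the rules are upper semicontinuous, which ensures that the maximum exists. This includes deterministic voting with ties broken for $\mathbf c_1$. A rule is *neutral* if $g(x)+g(1-x)=1$.

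**Definition 1.** A rule $g$ is *$\Omega$-convex* if, for all $\omega_0,\omega_1\in\Omega$ and $x\in[0,1]$,
$$g\big((1-x)\omega_0+x\omega_1\big)\le(1-x)g(\omega_0)+xg(\omega_1).$$

For binary issues this says only that $g$ lies below the chord joining its endpoints.

**Many candidates.** Here all positions are binary, and the candidates' positions are arbitrary. Put $d=m-1$. The *type* $\mathbf e_i\in\{0,1\}^d$ of issue $i$ marks the rivals who disagree with $\mathbf c_1$ on it. A voter's *sign* $\varepsilon_i$ is $+1$ if the voter agrees with $\mathbf c_1$ on issue $i$, and $-1$ otherwise. The voter's margin vector is $\sum_i w_i\varepsilon_i\mathbf e_i$, which lies in
$$Z=\operatorname{conv}\big(\{0,1\}^d\cup\{0,-1\}^d\big).$$
A rule is a function $f:Z\to[0,1]$. It is *neutral* if it is symmetric in its arguments, and applying it to each candidate's margins over the others gives $m$ probabilities that sum to one.

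## 3 TWO CANDIDATES

In this section the attacker is unconstrained. We show that control is hard unless all rules in $\mathcal G$ are concave or all are $\Omega$-convex. We then treat these two exceptions.

### 3.1 HARDNESS OF UNCONSTRAINED CONTROL

The two failures supply two different gadgets. A rule that is not $\Omega$-convex lets voters enforce linear equations on the weights. A rule that is not concave lets voters force a choice between two values. We begin with the inequalities behind these gadgets.

**Lemma 1.** *Let $h:[0,1]\to[0,1]$ be upper semicontinuous and somewhere strictly above the chord joining its endpoints. Then there are $t\in(0,1)$, $\lambda\in\mathbb R$ and $\kappa>0$ such that*
$$h(x)\le h(t)+\lambda(x-t)-\kappa(x-t)^2\qquad\text{for all }x\in[0,1].$$

*Proof.* Let $L$ be the chord. For small $\kappa>0$, the function $h(x)-L(x)-\kappa x(1-x)$ is positive somewhere. It is upper semicontinuous and vanishes at $0$ and $1$, so it attains its maximum at some $t\in(0,1)$. Compare its values at $x$ and $t$, using
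$$x(1-x)-t(1-t)=(1-2t)(x-t)-(x-t)^2.\qquad\square$$

A reduction needs many choices, and they must share a total weight of one. We therefore need the second gadget at arbitrarily small scales. The next lemma provides it with polynomial bounds, although the rule may have no modulus of continuity.

**Lemma 2.** *Let $g:[0,1]\to[0,1]$ be upper semicontinuous and not concave. For every sufficiently large integer $M$ there are $y_0<z_0$ in $[0,1]$ such that $r=z_0-y_0\le 4/M$ and, for all $x,y,z\in[0,1]$,*
$$g(y)+g(z)\le g(y_0)+g(z_0)-M^{-7}\min(x,1-x)+2M\big(|y-(y_0+rx)|+|z-(z_0-rx)|\big).$$

*Proof.* Define
$$\bar g(s)=\max_{y\in[0,1]}\big(g(y)-M|y-s|\big).$$
Then $\bar g\ge g$, and any maximizer $y$ is within $1/M$ of $s$.

Since $g$ is not concave, it lies strictly below its chord $L$ over some interval $[a,b]$ at some point $x_0$. By upper semicontinuity there is $\delta>0$ such that $g\le L-\delta$ on $[x_0-2\delta,x_0+2\delta]\subset(a,b)$. Take $M$ larger than both $1/\delta$ and the absolute slope of $L$. Then $\bar g\le L-\delta$ on $[x_0-\delta,x_0+\delta]$.

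Put $\theta=(b-a)/M$ and $D_i=(\bar g-L)(a+i\theta)$ for $0\le i\le M$. We have $D_0,D_M\ge0$, and $D_i\le-\delta$ for some $i$. If every second difference of $(D_i)$ were at most $2M^{-3}$, the sequence $D_i+M^{-3}i(M-i)$ would be concave and hence nonnegative. This would give $D_i\ge-1/(4M)>-\delta$ for all $i$. So some grid point $s$ satisfies
$$\bar g(s-\theta)+\bar g(s+\theta)\ge2\bar g(s)+2M^{-3}.\tag{1}$$

Let $\phi(y,z)$ be the $\ell_1$-distance from $(y,z)$ to the segment $\{(s-u,s+u):|u|\le\theta\}$. This function is convex, symmetric and $1$-Lipschitz. Let $(y_0,z_0)$, with $y_0\le z_0$, maximize
$$P(y,z)=g(y)+g(z)-M\phi(y,z)-M^{-3}|y-z|$$
over $[0,1]^2$, and put $r=z_0-y_0$.

Evaluate $P$ at the maximizers that define $\bar g(s-\theta)$ and $\bar g(s+\theta)$. By (1),
$$P(y_0,z_0)\ge2\bar g(s)+M^{-3}.$$
On the other hand,
$$\phi(y,z)\ge|y+z-2s|\ge|y-s|+|z-s|-|y-z|,$$
so $P(y_0,z_0)\le2\bar g(s)+Mr$. Hence $r\ge M^{-4}$. Also, $P(y_0,z_0)\ge0$ gives $\phi(y_0,z_0)\le2/M$, and therefore $r\le2\theta+2/M\le4/M$.

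Finally, let $(y',z')=(y_0+rx,\,z_0-rx)$. This point is a convex combination of $(y_0,z_0)$ and $(z_0,y_0)$, so $\phi(y',z')\le\phi(y_0,z_0)$. Moreover, $|y'-z'|=r-2r\min(x,1-x)$. Write $e=|y-y'|+|z-z'|$. From $P(y,z)\le P(y_0,z_0)$ we obtain
$$g(y)+g(z)\le g(y_0)+g(z_0)+Me+M^{-3}\big(e-2r\min(x,1-x)\big).$$
The claim follows because $r\ge M^{-4}$. $\square$

**Definition 2.** In *Multicolored Clique*, we are given a $k$-partite graph with parts $V_1,\dots,V_k$, and ask whether it contains a clique with one vertex in each part.

This problem is NP-hard, and it is W[1]-hard with parameter $k$ (Fellows et al., 2009).

**Theorem 1.** *Consider two opposed candidates, positions in $\Omega$, an unconstrained attacker, and a family $\mathcal G$ of upper semicontinuous rules. Suppose that some rule in $\mathcal G$ is not concave and some rule, possibly the same one, is not $\Omega$-convex. Then:*

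1. *Unless P = NP, an $\epsilon$-optimal vector cannot be found in time polynomial in the input size and $1/\epsilon$.*
2. *Unless FPT = W[1], it cannot be found in time $T(\epsilon)$ times a fixed polynomial in the input size, for any computable $T$.*

*Proof.* Let $g\in\mathcal G$ be non-concave. Let $\tilde g\in\mathcal G$ violate Definition 1 at $\omega_0,\omega_1$, and put
$$h(x)=\tilde g\big((1-x)\omega_0+x\omega_1\big).$$
Lemma 1 gives constants $t,\lambda,\kappa$ for $h$.

We reduce from Multicolored Clique. Let $V$ and $E$ be the vertex and edge sets, and let $E_{ab}=E_{ba}$ be the set of edges between $V_a$ and $V_b$. By adding parts that each consist of one universal vertex, we may assume that $k$ exceeds any constant depending on $\mathcal G$ and $\Omega$. Set
$$q=\binom k2,\qquad M=4q,\qquad J=M^{10},\qquad\mu=M^{30},\qquad K=M^{70},\qquad\epsilon=M^{-71}.$$

**Parameters.** Take $y_0,z_0,r$ from Lemma 2, so that $qr\le1$. Define
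$$\tau_2=\frac{y_0}{1-r},\qquad\tau_0=(1-qr)\tau_2,\qquad\tau_1=\tau_0+qr.$$
These numbers lie in $[0,1]$, and for every $x$,
$$\frac{1-x}{q}\,\tau_0+\frac xq\,\tau_1+\Big(1-\frac1q\Big)\tau_2=y_0+rx.\tag{2}$$

The reduction does not compute these real numbers. It builds one election for each choice of integers $n_0,n_1,n_2\in\{0,\dots,J-1\}$ and $n_3\in\{0,\dots,K-1\}$. Call a choice *correct* if
$$n_c\le J\tau_c\le n_c+1\quad(c=0,1,2),\qquad n_3\le Kt\le n_3+1.$$
There are $M^{100}$ choices, and at least one is correct.

**Issues.** The issues are the tuples
$$(e,u,\sigma,\beta)\in E\times[J]\times\mathbb Z_K\times\{0,1\}^4,\qquad\beta=(\beta_0,\beta_1,\beta_2,\beta_3).$$
The bits $\beta$ will let the attacker interpolate between consecutive integers and attain $\tau_0,\tau_1,\tau_2,t$ exactly. For $T\subseteq E$, write $w(T)$ for the weight of the issues with $e\in T$. Write $w(T,u)$ for the weight of those that also have second coordinate $u$.

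**Voters.** Identify the vertices with distinct vectors of $\mathbb F_2^{L}$, where $2^L\le2|V|$. There is one group of voters for each $\xi\in\mathbb F_2^L$, built as follows.

For an ordered pair $a\ne b$ and $c\in\{0,1\}$, let $T^c_{ab}$ consist of the edges of $E_{ab}$ whose endpoint $v\in V_a$ has $\langle\xi,v\rangle=c$. Let $T^2_{ab}=E\setminus E_{ab}$. Consider the equations
$$w(E_{ab})=w(E_{a'b'}),\qquad w(T^1_{ab})=w(T^1_{ab'}),\qquad w(T^c_{ab},u)=w(T^c_{ab},u'),\tag{3}$$
over all admissible indices, with $c\in\{0,1,2\}$. Their number $R$ is independent of $\xi$ and is at most $M^{22}$. Each has the form $\langle\alpha,\mathbf w\rangle=0$, where $\alpha=\alpha(e,u)\in\{-1,0,1\}$. The group contains two kinds of voters.

- *Equation voters* use the rule $\tilde g$. There is one for each equation $\alpha$, each sign $\pm$, and each $j\in\mathbb Z_K$. The voter takes position $\omega_1$ on issue $(e,u,\sigma,\beta)$ if
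$$\big((\sigma+j)\bmod K\big)<n_3+\beta_3\pm\frac KM\,\alpha(e,u),$$
and position $\omega_0$ otherwise.

- *Choice voters* use the rule $g$. For each ordered pair $a\ne b$ there are $\mu$ copies of each of two voters. On an issue with $e\in T^c_{ab}$, the first takes position $1$ if $u\le n_c+\beta_c$, and position $0$ otherwise. The second is defined in the same way with $T^0_{ab}$ and $T^1_{ab}$ exchanged.

Every group has $2KR+M\mu\le M^{93}$ voters, so the election has polynomial size.

Fix a correct choice of $n_0,\dots,n_3$. Since $0<t<1$ and $M$ is large, all thresholds used by equation voters lie in $[0,K]$. Write the expected number of votes for $\mathbf c_1$ in group $\xi$ as
$$2KR\,h(t)+2q\mu\big(g(y_0)+g(z_0)\big)+\mu\,\Delta_\xi(\mathbf w).$$

**A clique gives $\Delta_\xi=0$ for all $\xi$.** View $\mathbf w$ as a probability distribution on issues, with independent coordinates. Let $e$ be uniform on the $q$ clique edges, and let $u$ and $\sigma$ be uniform. Let
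$$\Pr[\beta_c=1]=J\tau_c-n_c\quad(c=0,1,2),\qquad\Pr[\beta_3=1]=Kt-n_3.$$
All equations (3) hold. Every equation voter therefore takes position $\omega_1$ on issues of total weight exactly $t$. By (2) with $x\in\{0,1\}$, each pair of choice voters has agreements $y_0$ and $z_0$ in some order. Thus $\Delta_\xi=0$.

**An upper bound for arbitrary weights.** Fix any $\mathbf w$ and $\xi$. Let $\eta$ be the largest value of $|\langle\alpha,\mathbf w\rangle|$ among the equations (3).

For an equation voter, let $X$ be the weight of the issues on which the voter takes position $\omega_1$. For fixed $\alpha$ and sign, the average of $X-t$ over $j$ is $\gamma\pm\langle\alpha,\mathbf w\rangle/M$, where $|\gamma|\le1/K$ and $\gamma$ does not depend on the sign. By Lemma 1 and the convexity of the square, the $2K$ voters for $\alpha$ contribute at most
$$2K\,h(t)+2|\lambda|-2\kappa KM^{-2}\langle\alpha,\mathbf w\rangle^2.\tag{4}$$

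For the choice voters, put $x_{ab}=w(T^1_{ab})/w(E_{ab})$, with $x_{ab}=0$ if the denominator vanishes. Averaging the equations (3) gives
$$\big|w(E_{ab})-1/q\big|\le\eta,\qquad\big|w(T^c_{ab},u)-w(T^c_{ab})/J\big|\le\eta.$$
The agreement $y$ of the first choice voter satisfies
$$\sum_c\sum_{u\le n_c}w(T^c_{ab},u)\ \le\ y\ \le\ \sum_c\sum_{u\le n_c+1}w(T^c_{ab},u).$$
It is therefore within $1/J+3J\eta$ of $\sum_c\tau_c\,w(T^c_{ab})$. By (2), this sum is within $\eta$ of $y_0+rx_{ab}$. The same argument applies to the agreement $z$ of the second voter, so
$$|y-(y_0+rx_{ab})|\le1/J+4J\eta,\qquad|z-(z_0-rx_{ab})|\le1/J+4J\eta.$$

Apply Lemma 2 to each of the $M/2$ ordered pairs, and add (4) over all equations. This gives
$$\Delta_\xi\le(2+2|\lambda|)M^{-8}+8M^{12}\eta-2\kappa M^{38}\eta^2-M^{-7}\sum_{a\ne b}\min(x_{ab},1-x_{ab}).$$
We have $8M^{12}\eta-\kappa M^{38}\eta^2\le16M^{-14}/\kappa$. With $C=2+2|\lambda|+16/\kappa$, it follows that
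$$\Delta_\xi\le CM^{-8}-\kappa M^{38}\eta^2-M^{-7}\sum_{a\ne b}\min(x_{ab},1-x_{ab}).\tag{5}$$

**Recovering a clique.** Suppose that a clique exists and that $\mathbf w$ is $\epsilon$-optimal. Then
$$\mathbb E_\xi\,\Delta_\xi\ge-\epsilon M^{93}/\mu=-M^{-8}.$$
Call $\xi$ *good* if $\eta\le M^{-2}$ and every $x_{ab}$ is within $0.01$ of $\{0,1\}$. By (5), every other $\xi$ has $\Delta_\xi\le CM^{-8}-0.01M^{-7}$, while good $\xi$ have $\Delta_\xi\le CM^{-8}$. Hence the fraction of $\xi$ that are not good is at most $100(C+1)/M\le0.01$. In particular a good $\xi$ exists, so $w(E_{ab})\ge1/q-M^{-2}>0$ for all $a\neq b$.

Draw an edge of $E_{ab}$ with probability proportional to its weight, and let $\pi_{ab}$ be the law of its endpoint in $V_a$. For $b,b'\ne a$, possibly equal, draw $v\sim\pi_{ab}$ and $v'\sim\pi_{ab'}$ independently. Two distinct vectors have different inner products with exactly half of all $\xi$. Therefore
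$$\tfrac12\Pr[v\ne v']=\mathbb E_\xi\big[x_{ab}(1-x_{ab'})+x_{ab'}(1-x_{ab})\big].$$
For good $\xi$, the equations (3) give $|x_{ab}-x_{ab'}|\le3q\eta\le0.01$. The bracket is then at most $2x_{ab}(1-x_{ab})+0.01\le0.03$. It is always at most $1$, so $\Pr[v\ne v']\le0.08$.

Taking $b=b'$ shows that $\pi_{ab}$ puts mass at least $0.92$ on one vertex. Taking $b\ne b'$ shows that this vertex does not depend on $b$. Call it $v_a$. A random edge of $E_{ab}$ equals $v_av_b$ with probability at least $0.84$. Thus the heaviest edges of the sets $E_{ab}$ form a clique.

The reduction computes an $\epsilon$-optimal vector for each of the $M^{100}$ elections. It accepts if the heaviest edges form a clique in at least one of them. It never accepts a graph without a clique, and a correct choice makes it accept every graph with one. Since $1/\epsilon$ is a polynomial in $k$, both statements follow. $\square$

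The reduction reads $\mathbf w$ only to identify the heaviest edges, for which inverse-polynomial precision suffices. The hardness is therefore not caused by the representation of real weights.

**Corollary 1.** *For two candidates and binary issues, both conclusions of Theorem 1 hold for every neutral, upper semicontinuous rule that is not linear. This is true for the unconstrained attacker, and hence under interval constraints and under norm budgets.*

*Proof.* Let $g$ be neutral. If $g$ is concave, then $g(x)=1-g(1-x)$ is also convex, so it is linear. The chord $L$ of $g$ satisfies $L(x)+L(1-x)=1$. So if $g\le L$, neutrality forces $g=L$. A nonlinear neutral rule therefore meets both hypotheses of Theorem 1. $\square$

In particular, logit and probit voting are hard to control at every fixed positive sharpness, however small.

### 3.2 THE TRACTABLE CASES

Call a rule *efficiently computable* if its value at a rational point can be found to $b$ bits in time polynomial in $b$ and the length of the point.

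**Theorem 2.** *Suppose that the rules are efficiently computable.*

1. *In the two-candidate setting, unconstrained control is tractable if all rules are $\Omega$-convex.*
2. *In either setting, with or without interval constraints, control is tractable if all rules are concave.*

*Proof.* For the first claim, fix a voter $\mathbf v$ with rule $g$. The lower boundary of the convex hull of the points $(v_i,g(v_i))$ consists of chords with endpoints in $\Omega$, and $g$ lies below each of them. Hence
$$g(\langle\mathbf w,\mathbf v\rangle)\le\sum_iw_i\,g(v_i).$$
Summing over voters shows that it is optimal to put all weight on a single issue. We try each issue.

For the second claim, $F$ is a concave function from a rational polytope to $[0,1]$. Shrink the polytope by a factor $1-\epsilon/2$ toward a relative interior point of polynomial bit length. This loses at most $\epsilon/2$ in value. On the smaller polytope, $F$ has a Lipschitz constant whose logarithm is polynomial in the input size and $\log(1/\epsilon)$. Convex optimization with a value oracle now applies (Grötschel et al., 1988). $\square$

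Theorems 1 and 2 together classify all finite families of efficiently computable, upper semicontinuous rules. An inflection point alone does not decide the answer. The increasing S-shaped rule $g(x)=x^2(2-x)$ satisfies $g(x)\le x$, so it is tractable with binary issues. It rises above its chord over $[\frac12,1]$, so it becomes NP-hard once voters may also take the position $\frac12$.

For continuous rules, Theorem 1 cannot be strengthened to hardness at a fixed accuracy, by a known sampling argument (Cheng et al., 2015; de Klerk et al., 2008). Replacing $\mathbf w$ by the empirical distribution of $s$ sampled issues perturbs each agreement with mean zero and variance at most $1/(4s)$. By uniform continuity, some $s$ depending only on $\epsilon$ and $\mathcal G$ suffices, and the $\ell^s$ samples can be enumerated. Theorem 1 shows that, for the hard rules, the exponent must grow with the accuracy unless FPT = W[1].

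## 4 MANY CANDIDATES

The algorithm of Estornell et al. for linear rules allows any number of candidates and handles interval constraints. Theorem 2 extends that case to concave rules. We now show that it extends to no other Lipschitz rule. The first step extracts a single convex direction from a quadratic form.

**Lemma 3.** *Let $H$ be a quadratic form on $\mathbb R^d$ that takes a positive value. There are a set $S\subseteq[d]$, a point $X^*$ of the cube $[-1,1]^S$, and a linear function $\chi$ such that $H(X^*)>0$, $\chi(X^*)=1$, and*
$$|\chi(X)|\le1,\qquad H(X)\le H(X^*)\,\chi(X)^2\qquad\text{for all }X\in[-1,1]^S.$$
*Here coordinates outside $S$ are zero.*

*Proof.* Choose a minimal $S$ such that $H$ takes a positive value on $\mathbb R^S$. Every two-dimensional subspace of $\mathbb R^S$ contains a nonzero vector of smaller support. So $H$ is positive definite on no such subspace.

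Let $X^*$ maximize $H$ on the cube. Put $\chi(X)=H(X,X^*)/H(X^*)$, where $H(\cdot,\cdot)$ is the associated bilinear form. First-order optimality gives $\chi\le1$ on the cube, and symmetry gives $\chi\ge-1$.

The vector $Y=X-\chi(X)X^*$ is $H$-orthogonal to $X^*$. If $H(Y)>0$, then $H$ would be positive definite on the span of $X^*$ and $Y$. Hence
$$H(X)=H(X^*)\chi(X)^2+H(Y)\le H(X^*)\chi(X)^2.\qquad\square$$

**Theorem 3.** *Fix $m\ge2$ and a Lipschitz rule $f:Z\to[0,1]$ that is not concave. With binary issues and interval constraints, an $\epsilon$-optimal vector cannot be found in time polynomial in the input size and $1/\epsilon$, unless P = NP.*

*Proof.* We reduce from unweighted Max Cut, which is NP-hard (Garey et al., 1976). By adding isolated vertices, assume that the number $N$ of vertices is a large power of two. Put $\rho=N^{-7}$, $K=N^{18}$ and $\epsilon=N^{-18}$. Implicit constants depend only on $f$.

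**Smoothing the rule.** A continuous function on $Z$ that is locally concave in the interior is concave. So there is an interior point $s_0$ such that $f$ is concave on no neighborhood of $s_0$. Choose a rational $\delta>0$ and a rational point $s_1\in(1-(d+1)\delta)Z$ such that the open box $U=s_1+(-\delta,\delta)^d$ contains $s_0$.

Convolve $f$ with normalized narrow dilates of $\prod_{c=1}^d\max(0,1-x_c^2)^4$. The results converge to $f$ uniformly on compact subsets of $U$, so a sufficiently narrow one is not concave. Its Hessian has a positive direction at some rational point. We obtain a fixed $C^3$ function $\varphi\ge0$, piecewise polynomial with rational data and compactly supported in $U$, such that
$$\Phi(x)=\int f(s+x)\,\varphi(s)\,ds$$
has a Hessian form $H$ at $0$ that takes a positive value. Since $\Phi$ is $C^3$ near $0$,
$$\Phi(x)+\Phi(-x)=2\Phi(0)+H(x)+O(\|x\|^3).\tag{6}$$
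Take $S,X^*,\chi$ from Lemma 3.

**Issues.** An interval consisting of one point fixes a weight. We use four kinds of issues.

1. A constant number of fixed-weight issues, of total weight at most $1-(d+1)\delta$, contribute $s_1$ to every voter's margin vector.
2. For each $c\in[d]$ there are $K$ issues of fixed weight $\delta/K$ whose type is the $c$-th unit vector. By choosing a voter's signs on these, we can make the first two kinds contribute any point $s$ of a grid of spacing $2\delta/K$ in $U$. We call $s$ the voter's *offset*.
3. For each vertex $u$ and each $c\in S$ there are two issues whose type is the $c$-th unit vector. The first has weight $\rho(1+X_{u,c})$, where the attacker chooses $X_{u,c}\in[-1,1]$. The second has fixed weight $\rho$.
4. One issue of type $\mathbf 0$ has interval $[0,1]$ and absorbs the remaining weight. This is possible because the third kind uses weight at most $3dN\rho\le\delta$.

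The attacker thus chooses arbitrary points $X_u\in[-1,1]^S$. A voter with *pattern* $\varepsilon\in\{\pm1\}^N$ has signs $\varepsilon_u$ and $-\varepsilon_u$ on the two issues for $(u,c)$. With offset $s$, this voter has margin vector $s+x_\varepsilon$, where
$$x_\varepsilon=\rho\sum_u\varepsilon_uX_u.$$

**Voters.** Let $W$ be the Sylvester–Hadamard matrix of order $N$. Form a list $\mathcal P$ of at most $N^3$ patterns as follows. Include the rows of $W$. For each edge $uv$, also include the rows of the matrix obtained from $W$ by replacing column $v$ with the negative of column $u$. Since the columns of $W$ are orthogonal, every $y\in\mathbb R^N$ satisfies
$$\sum_{\varepsilon\in\mathcal P}\langle\varepsilon,y\rangle^2=N\,Q(y),\qquad Q(y)=\sum_{uv\in E}(y_u-y_v)^2+\sum_ub_uy_u^2,$$
with integers $b_u\ge1$. Let $\mathrm{mc}$ be the size of a maximum cut. By convexity, the first sum in $Q$ is at most $4\,\mathrm{mc}$ on $[-1,1]^N$. So the maximum of $Q$ on this cube is $Q^*=4\,\mathrm{mc}+\sum_ub_u$.

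For each $\varepsilon\in\mathcal P$ and each grid point $s$, create $\lfloor K\varphi(s)\rfloor$ voters with offset $s$ and pattern $\varepsilon$, and equally many with offset $s$ and pattern $-\varepsilon$. Put $\Gamma=K(K/2\delta)^d$. There are $O(N^3\Gamma)$ voters, which is polynomial in $N$.

**Analysis.** Since $f$ and $\varphi$ are Lipschitz, uniformly for small $x$,
$$\sum_s\lfloor K\varphi(s)\rfloor f(s+x)=\Gamma\big(\Phi(x)+O(1/K)\big).$$
By (6), the expected number of votes for $\mathbf c_1$, divided by $\Gamma$, is
$$2|\mathcal P|\Phi(0)+N^{-14}\sum_{\varepsilon\in\mathcal P}H\Big(\sum_u\varepsilon_uX_u\Big)+O(N^{-15}).\tag{7}$$

Put $y_u=\chi(X_u)\in[-1,1]$. The quadratic inequality of Lemma 3 is homogeneous, so it holds on all of $\mathbb R^S$. The sum in (7) is therefore at most $H(X^*)NQ(y)$. Setting $X_u=\pm X^*$ according to a maximum cut makes the sum equal to $H(X^*)NQ^*$.

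An $\epsilon$-optimal vector maximizes (7) up to $O(N^{-15})$. It therefore has
$$Q(y)\ge Q^*-O(N^{-2})\ge Q^*-1/N.$$
It follows that $|y_u|\ge1-1/N$ for all $u$, and that $\sum_{uv\in E}(y_u-y_v)^2\ge4\,\mathrm{mc}-1/N$. Edges whose endpoints have the same sign contribute at most $1$ to this sum in total. Every other edge contributes at most $4$. Hence the signs of $y$ define a maximum cut.

These signs can be computed from $X$ using a fixed rational linear function that is within $1/4$ of $\chi$ on the cube. $\square$

**Corollary 2.** *Assume P ≠ NP and fix $m\ge2$. With binary issues and interval constraints, a neutral, Lipschitz, efficiently computable rule is tractable if and only if it is linear.*

*Proof.* Linear rules are tractable by Theorem 2. A tractable rule is concave by Theorem 3. By neutrality, every candidate's probability is then concave in the margins. These probabilities sum to one, so each is also convex. $\square$

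### 4.1 A TRACTABLE NONLINEAR RULE

Corollary 1 uses two candidates, and Corollary 2 uses interval constraints. The conclusion fails if both conditions are dropped.

**Theorem 4.** *For three candidates and binary issues, there is a neutral, Lipschitz, nonlinear rule for which unconstrained control can be solved exactly in polynomial time.*

*Proof.* Let $u_a\in[-1,1]$ be the average of a voter's two margins of $\mathbf c_a$ over the other candidates. Then $u_1+u_2+u_3=0$. Put $\psi_a=\max(0,u_a-\frac34)$. For $\{a,b,c\}=\{1,2,3\}$, let the voter choose $\mathbf c_a$ with probability
$$f_a=\frac13+\frac{u_a+2\psi_a-\psi_b-\psi_c}{6}.$$
These numbers are positive and sum to one. The rule is neutral and Lipschitz. When $\mathbf c_2=\mathbf c_3$, the function $f_1$ has a kink at $u_1=\frac34$, so the rule is not linear.

Let $\nu_a$ be the weight of the issues on which $\mathbf c_a$ disagrees with both other candidates. Per unit of weight, such an issue contributes at most $1$ to $u_a$, and any other issue contributes at most $\frac12$. Thus $u_a\le(1+\nu_a)/2$, so $\psi_a=0$ for every voter whenever $\nu_a\le\frac12$.

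On the region $\nu_1\le\frac12$ we have $\psi_1=0$. The objective is concave and piecewise linear there, so a linear program maximizes it.

On the region $\nu_1\ge\frac12$ we have $\nu_2,\nu_3\le\frac12$, so $\psi_2=\psi_3=0$ and the objective is convex. Every vertex of this region is a unit vector or the midpoint of two unit vectors. We try these $O(\ell^2)$ points and return the better of the two regional optima. $\square$

## 5 CONCLUSION

For two opposed candidates and an unconstrained attacker, we have classified all upper semicontinuous response rules: outside the concave and the $\Omega$-convex families, control is NP-hard. For any fixed number of candidates, binary issues and interval constraints, concavity is the boundary among Lipschitz rules. In both settings, unless P = NP, the linear case of Estornell et al. is the only tractable neutral one.

Two classifications remain open. The first is unconstrained control with three or more candidates, where Theorem 4 shows that new tractable rules appear. The second is control under a finite norm budget for two-candidate rules that are $\Omega$-convex but not concave.
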